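# Lorenz Attractors in a Pair of Strongly Coupled Identical Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical, diffusively coupled complex Ginzburg–Landau (CGL) oscillators are a standard test case for phase reduction beyond weak coupling. We prove that, for every sufficiently large shear, this pair has a Lorenz attractor (modulo the common rotation) on an open set of coupling parameters. The reactive part of the coupling is of the order of the shear. The attractor contains the antiphase state and coexists with stable synchrony. No scalar phase-difference equation, of any order and in any phase coordinate, describes the motion on it. The chaos survives small mismatches, and it occurs in any pair of oscillators close to a Hopf bifurcation whose normal form has these parameters. The proof is not computer-assisted. We verify Shilnikov's criterion at a homoclinic loop for which we have no explicit formula, using a positivity property of the equation that transports areas along the loop.

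## 1 Introduction

Phase reduction replaces two identical limit-cycle oscillators by one equation $\dot\phi=-2\mathcal H_{\rm odd}(\phi)$ for their phase difference [9]. The classical theory requires weak coupling, and much recent work seeks to relax this requirement by computing $\mathcal H$ to higher order [6, 10, 23]. Park and Wilson [14] give a method for doing so at any order. They test it on the CGL pair

$$\dot W_j=W_j-(1-iq)|W_j|^2W_j+\varepsilon(1+id)(W_{3-j}-W_j),\qquad W_j\in\mathbb C,\quad j=1,2,\tag{1}$$

where $q$ is the shear. Their tenth-order functions follow the bifurcation curves of the synchronous and antiphase states,

$$\varepsilon_s=\frac{dq-1}{d^2+1},\qquad \varepsilon_a=\frac{1-dq}{d^2-2dq+3},$$

which are due to Aronson, Ermentrout and Kopell [4].

It is natural to ask whether a good enough coupling function always captures the long-term behavior of such a pair. Bifurcation studies show that it need not, since there can be modulated states [4, 12, 16]. Chaos in small systems of CGL oscillators was also seen numerically long ago [9, Ch. 7]. To our knowledge, however, no chaotic attractor of (1) has been proved to exist.

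Proofs of robust chaos in a given differential equation are rare. Tucker's proof for the Lorenz equations is computer-assisted [21]. Shilnikov [18] proposed criteria that reduce the problem to properties of a homoclinic loop, the main difficulty being to estimate its *separatrix value*. Robinson [15] and Rychlik [17] proved criteria of this kind and applied them to specially constructed equations. For the extended Lorenz model

$$x''+\lambda x'-gx+x(z+Bx^2)=0,\qquad z'=-z+x^2,\tag{2}$$

Ovsyannikov and Turaev [13] treated large $B$, where the loop is close to an explicit solution. Capiński, Turaev and Zgliczyński [5] treated $B=0$ by validated numerics.

Here we prove that (1) has a Lorenz attractor for all sufficiently large $|q|$ and an open set of $(\varepsilon,d)$ near either of the curves above (Theorem 1). In this regime the pair reduces to (2) with $\frac12<B<\frac59$, which the earlier results do not cover. Our main step is an estimate of the separatrix value that uses no small parameter.

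Section 2 derives (2), constructs the loop and bounds its separatrix value. Section 3.1 gives the results for the CGL model, and Section 3.2 those for general oscillators near a Hopf bifurcation. Section 4 discusses their limits. Appendix A proves the form of Shilnikov's criterion that we need.

## 2 Derivation

### 2.1 Reduction to a Three-Dimensional Limit System

System (1) commutes with a common rotation of $W_1$ and $W_2$. We call the induced flow on $(\mathbb C^2\setminus\{0\})/S^1$ the *reduced flow*. Near synchrony we use the coordinates

$$R=\Big|\frac{W_1+W_2}{2}\Big|^2,\qquad \eta=a+ib=\frac{W_1-W_2}{W_1+W_2}.$$

From now on we measure time by $2t$, rename it $t$, and write its derivative with a prime. Then

$$\begin{aligned}\eta'&=-\varepsilon(1+id)\eta-(1-iq)Ra(1-\eta^2),\\ R'&=R\big[1-R(1+3a^2+b^2+2qab)\big].\end{aligned}$$

At the synchronous state $(\eta,R)=(0,1)$ one eigenvalue is $-1$. The other two have

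$$\text{sum }\ -1-2\varepsilon,\qquad \text{product }\ \varepsilon\big[1-dq+\varepsilon(1+d^2)\big].\tag{3}$$

For $\varepsilon\ne0$, replace $d$ by a parameter $g$ and rescale:

$$\varepsilon d=q-\frac{g+\varepsilon+\varepsilon^2}{q},\qquad a=\frac Uq,\qquad b=\frac V{q^2},\qquad R=1+\frac S{q^2}.\tag{4}$$

The resulting vector field is polynomial in $U,V,S,\varepsilon,g$ and $q^{-2}$. At $q^{-2}=0$ it is

$$\begin{aligned}U'&=V-(1+\varepsilon)U,\\ V'&=-\varepsilon V+U(g+\varepsilon+\varepsilon^2+S-U^2),\\ S'&=-S-3U^2-2UV.\end{aligned}$$

With $x=\sqrt{4+2\varepsilon}\,U$ and $z=-S-U^2$, this becomes (2) with

$$\lambda=1+2\varepsilon,\qquad B=\frac{2}{3+\lambda}.\tag{5}$$

Exchanging the oscillators acts by $(x,x',z)\mapsto(-x,-x',z)$. The origin $O$ is the synchronous state.

### 2.2 A Homoclinic Loop

For the rest of Section 2 we assume (5), take $0\le\lambda\le1$, and put

$$g=\gamma:=1+\lambda,\qquad L=2+\lambda,\qquad M=3+\lambda .$$

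The eigenvalues at $O$ are then $1,-1,-\gamma$. Note that $B\gamma\le1$, strictly if $\lambda<1$.

Let $\Gamma^\pm$ be the unstable separatrices that leave $O$ into $\pm x>0$. We find a loop by shooting, as Tigan and Turaev did for $B=0$ [20]. Along $\Gamma^+$, while $x>0$, define

$$X=x^2,\quad k=\frac{x'}x,\quad \alpha=1-k,\quad \beta=k+\gamma=L-\alpha,$$

$$\rho=\frac Xz,\quad D=\rho-1-2k,\quad E=Xe^{\lambda t}.$$

Equation (2) gives

$$\alpha'=z+BX-\alpha\beta,\qquad z'=(\rho-1)z,\qquad \rho'=-\rho D,\qquad D'=2\alpha'-\rho D,\tag{6}$$

$$E'=(2k+\lambda)E,\qquad (E\alpha')'=E\,(z'+2BkX).\tag{7}$$

The Taylor expansion of the unstable manifold gives, as $t\to-\infty$,

$$\rho=3+O(X),\qquad \alpha=\frac{1/3+B}{L+2}X+O(X^2),\qquad D=\tfrac45\alpha+O(X^2).\tag{8}$$

We will use two consequences of (7). Put $J=\alpha'-Bz'$ and, for a constant $\kappa$, put $P_\kappa=\alpha'-\frac12BX-\kappa z$. Then

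$$(EJ)'=E\,\big[1-B(\gamma-2\alpha)\big]\,z',\tag{9}$$

$$(EP_\kappa)'=Ez\Big[\frac{3\rho}{M}-1-\kappa(\rho+\gamma-2\alpha)\Big].\tag{10}$$

Let $I=(-\infty,t_*)$ be the maximal interval on which $\alpha'>0$ and $\beta>0$. On $I$ we have $\alpha>0$, and $D>0$ by (6) and (8). Hence $\rho$ decreases from $3$, and $z'$ changes sign at most once. The bracket in (9) is positive, so

$$J>0\quad\text{at all finite times }t\le t_*\text{ with }\rho(t)\ge1.\tag{11}$$

**Lemma 1.** *Each $\lambda\in[0,1]$ is of exactly one of the following types.*

- *Overshoot: $t_*<\infty$ and $\beta(t_*)=0$. Then $x$ decreases to $0$ in finite time and crosses it transversally.*
- *Undershoot: $t_*<\infty$ and $\alpha'(t_*)=0$. Then $k<0$ and $z'<0$ at $t_*$.*
- *Homoclinic: $t_*=\infty$. Then $\Gamma^+$ tends to $O$, $k\to-\gamma$ and $\rho\to0$.*

*The first two types form open subsets of $[0,1]$.*

*Proof.* If $\beta(t_*)=0$, then $\alpha'(t_*)>0$ by (6). Afterwards $\alpha'>\alpha(\alpha-L)$, so $k$ tends to $-\infty$ in finite time and $x$ vanishes. At that time $x'\neq0$, because the $z$-axis is invariant.

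If $\alpha'(t_*)=0$, then $\rho(t_*)<1$ by (11). Thus $z'<0$ and $2k=\rho-1-D<0$ at $t_*$, and (7) gives $\alpha''(t_*)<0$.

In both cases the exit from $\{\alpha'>0,\ \beta>0\}$ is transversal. Since (8) is uniform in $\lambda$, both types are open.

Now let $t_*=\infty$, so that $k$ decreases to a limit $k_\infty\ge-\gamma$. Suppose that $k_\infty\ge0$. Then $X$ increases, and it is bounded because otherwise $\alpha'\to\infty$. Hence $k_\infty=0$ and $X,z\to\gamma/(1+B)$, so $2BX$ has a limit of at least $\frac45$. Also $z'>0$, since $\rho>1+2k$. The positive function $r=\alpha'/k$ then satisfies

$$r'=r^2-(2k+\lambda)r+2BX+z'/k\ \ge\ r^2/2$$

for large $t$. It would blow up in finite time, which is impossible.

Therefore $k_\infty<0$. It follows that $X,z\to0$, and then (6) gives $k_\infty=-\gamma$ and $\rho\to0$. ∎

In the homoclinic case $E\to0$ as $t\to+\infty$, so $EP_\kappa$ tends to $0$ at both ends for every $\kappa$.

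**Lemma 2.** *The value $\lambda=0$ is of overshoot type, and $\lambda=1$ is of undershoot type. If $\lambda$ is of homoclinic type, then $\frac35<\lambda<1$, and for all $t$*

$$\alpha'>\frac{(1+\rho)z}{M},\qquad z>\frac{M\alpha\beta}{L+\rho}.\tag{12}$$

*Proof.* **The value $\lambda=0$.** Here (10) reads $(XP_0)'=Xz'=zz'+(z')^2$. Thus

$$XP_0=\tfrac12z^2+\int_{-\infty}^t(z')^2\,ds .$$

So $\alpha'$ never vanishes and $XP_0$ does not tend to $0$. Only overshoot remains.

**A barrier.** Put $P=P_{1/M}=\alpha'-(1+\rho)z/M$ and $y=\rho-\beta=D-\alpha+1-\lambda$. By (10) and (6),

$$(EP)'=BEzy,\qquad \frac zM=\frac{\alpha\beta+P}{L+\rho}.\tag{13}$$

We have $y'=\alpha'-\rho D$. Therefore, at any zero of $y$,

$$y'=\Big(1+\frac{1+\beta}{L+\beta}\Big)P+\beta h,\qquad h:=1-\lambda-\frac{\gamma\alpha}{L+\beta}.\tag{14}$$

The function $h$ decreases on $I$. Equations (13) and (14) now give the following.

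> (∗) If $P\le0$, $y\le0$ and $h<0$ at some time, then on the rest of $I$ we have $y<0$, and $EP$ is negative and decreasing.

**The value $\lambda=1$.** Here $h<0$ throughout $I$. Near $-\infty$ we have $y=-\alpha/5+O(X^2)<0$, and hence $P<0$. By (∗), $EP$ does not tend to $0$ and $\beta>\rho>0$. Only undershoot remains.

**Proof of (12).** Let $\lambda$ be of homoclinic type, so $0<\lambda<1$. Near $-\infty$ we have $y>0$, and hence $P>0$. Suppose that $P$ has a first zero $t_2$. Then $y(t_2)\le0$, and $y$ has a first zero $t_1<t_2$.

At $t_1$ we have $P>0$ and $y'\le0$, so $h(t_1)<0$ by (14). Thus (∗) applies at $t_2$, contradicting $EP\to0$. Hence $P>0$ for all $t$, and (13) gives (12).

**Proof that $\lambda>\frac35$.** Suppose that $\lambda\le\frac35$ is of homoclinic type. Put

$$c=\frac{6-\lambda}{3+2\lambda}\ \ge\frac97,\qquad Q=\rho-3+c\alpha .$$

Near $-\infty$, $Q=(c-\frac65)\alpha+O(X^2)>0$. At a zero of $Q$ we have $D=(2-c)\alpha$ and $c\beta=\rho+cL-3$. By (12), $\alpha'>\alpha\beta(1+\rho)/(L+\rho)$. At such a zero, $Q'=c\alpha'-\rho D$ therefore satisfies

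$$\frac{(3+2\lambda)(L+\rho)}{\alpha}\,Q'>3(1-\lambda)\rho^2-2(3\lambda^2+5\lambda-3)\rho+(1-\lambda)(3+\lambda).$$

Each coefficient on the right decreases with $\lambda$. So the right side is at least $1.2\rho^2-2.16\rho+1.44$, which is positive. Hence $Q>0$ for all $t$.

For $\kappa=(6-\lambda)/(M(4+\lambda))$, identity (10) becomes

$$(EP_\kappa)'=\frac{2(3+2\lambda)}{M(4+\lambda)}\,EzQ>0 .$$

This is impossible, because $EP_\kappa$ tends to $0$ at both ends. ∎

**Proposition 3.** *There is a value $\lambda_*\in(\frac35,1)$ of homoclinic type with the following property. For $\lambda$ slightly below $\lambda_*$, the separatrix $\Gamma^+$ returns near $O$ and then leaves along $\Gamma^-$. For $\lambda$ slightly above $\lambda_*$, it leaves along $\Gamma^+$.*

*Proof.* Let $\lambda$ be close to a value of homoclinic type. At a fixed large time in $I$, the separatrix is very close to $O$, with $x>0>x'$. Near $O$ the regions $\{x<0,\,x'<0\}$ and $\{x>0,\,x'>0\}$ are forward invariant, and their orbits leave along $\Gamma^-$ and $\Gamma^+$ respectively.

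In the overshoot case the separatrix enters the first region, by Lemma 1.

In the undershoot case, (7) and $z''=-z'+2kX$ show that $z'$ and $\alpha'$ are negative after $t_*$ for as long as $k<0$. During this time $X$ and $z$ decrease, and $k$ increases from $k(t_*)>-\gamma$. Since $k'=\alpha\beta-z-BX$, the function $k$ cannot converge to a point of $(-\gamma,0]$. So it crosses $0$, and the separatrix enters the second region.

In the homoclinic case the separatrix lies in the local stable manifold $W^s_{\rm loc}(O)$.

Locally, then, the three types correspond to the sign of the distance from $\Gamma^+$ to $W^s_{\rm loc}(O)$ on a cross-section. This distance is analytic in $\lambda$. The accumulation points of the set of homoclinic values thus form an open and closed subset of $[0,1]$, which is empty by Lemma 2. So there are finitely many homoclinic values. At one of them the type changes from overshoot to undershoot. ∎

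Fix $\lambda=\lambda_*$. The loop converges exponentially and $k\to-\gamma$, so $x=O(e^{-\gamma t})$ as $t\to+\infty$. On the other hand, $e^tz$ is increasing. The loop and its mirror image therefore return to $O$ tangent to the positive $z$-axis. They form a *homoclinic butterfly*.

### 2.3 The Separatrix Value

Let $(p,r)$ be a solution of the variational equation along the loop:

$$p''+\lambda p'+(z+3BX-\gamma)p+xr=0,\qquad r'=-r+2xp .$$

The area element spanned by this solution and the velocity has components

$$w=x'r-z'p,\qquad u=x''r-z'p',\qquad m=x'p'-x''p .$$

They satisfy

$$\begin{aligned}w'&=u-w,\\ u'&=-\gamma u-(z+3BX-\gamma)w-2xm,\\ m'&=-\lambda m-xw .\end{aligned}\tag{15}$$

At both ends the coefficient matrix of (15) converges exponentially to a matrix with eigenvalues $0,-L,-\lambda$ and null vector $(1,1,0)$. So there is exactly one solution that tends to $(1,1,0)$ as $t\to-\infty$. As $t\to+\infty$ it tends to $A\,(1,1,0)$ for some number $A$.

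For this solution, $\Pi=x'u-x''w+z'm$ is bounded and satisfies $\Pi'=-\gamma\Pi$. Hence $\Pi=0$, so the area element does contain the velocity. The number $A$ is the separatrix value: the signed factor by which the loop multiplies areas in the plane of the eigenvalues $\pm1$.

**Proposition 4.** *The separatrix value satisfies $0<A<\frac{25}{13}<2$.*

*Proof.* Put $v=u-kw$ and $n=-m/x$. Then (15) and $\Pi=0$ become

$$w'=v-\alpha w,\qquad v'=-\beta v+2X(n-Bw),\qquad n'=w-(\lambda+k)n,\tag{16}$$

$$kv+\alpha'w=z'n.\tag{17}$$

Since $m$ is bounded,

$$n(t)=\int_{-\infty}^t\exp\Big(-\int_s^t(\lambda+k)\Big)w(s)\,ds.\tag{18}$$

Thus $(w,v,n)\to(1,0,1/\gamma)$ as $t\to-\infty$.

**Step 1: $w$, $v$ and $n$ are positive for all $t$.** This holds near $-\infty$, as we see by integrating the equation for $v$ and using $1/\gamma>B$. Let $t_0$ be the unique zero of $z'$. For $t<t_0$, eliminate $n$ by (17):

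$$w'=v-\alpha w,\qquad v'=\Big(\frac{2kX}{z'}-\beta\Big)v+\frac{2XJ}{z'}\,w .$$

By (11) both off-diagonal coefficients are positive, so $w,v>0$ for $t<t_0$. Then $w(t_0)>0$ because $w'\ge-\alpha w$, and $n>0$ on $(-\infty,t_0]$ by (18).

For $t\ge t_0$ we have $z'\le0$ and $k<0$, so (17) reads

$$|k|\,v=\alpha'w+|z'|\,n.\tag{19}$$

As long as $w$ stays positive, (18) and (19) give $n,v>0$. Then $w'\geq-\alpha w$, so $w$ cannot vanish.

**Step 2: $A>0$.** As $t\to+\infty$ we have $v\to LA$, $\alpha'\to0$ and $z'/z\to-1$. So (19) gives

$$zn\to\gamma LA.\tag{20}$$

By (16), $xe^{\lambda t}n$ is positive and increasing, and so is $e^tz$. Their product is $xe^{\gamma t}\cdot zn$, and $xe^{\gamma t}$ is bounded. Hence $zn$ stays away from $0$, and $A>0$.

**Step 3: a weighted area.** Define

$$\Phi=v+\beta w+(z+3BX)\,n>0 .$$

Then $\Phi(-\infty)=L$. By (20) and $\rho\to0$, we have $\Phi(+\infty)=LA+\gamma LA=L^2A$. When we differentiate using (6) and (16), the terms in $v$ and $w$ cancel:

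$$\Phi'=\frac{zn}{M}\,\big[3(5-\lambda-2\alpha)\rho-M\beta\big].\tag{21}$$

We need a lower bound for $\Phi/n$. Step 1 gives $w(s)\le w(t)\exp\int_s^t\alpha$ for $s\le t$. Also, $\lambda+k-\alpha=\gamma-2\alpha$ is decreasing. So (18) gives $w/n\ge(\gamma-2\alpha)_+$. With the second inequality of (12), this yields

$$\frac\Phi n\ \ge\ \beta\Big[(\gamma-2\alpha)_++\frac{\alpha(M+6\rho)}{L+\rho}\Big].$$

Combining this with (21) and the first inequality of (12), we obtain

$$(\log\Phi)'\le f\alpha',\qquad f=\frac{\big[3(5-\lambda-2\alpha)\rho-M\beta\big]_+}{(1+\rho)\,\beta\,\Big[(\gamma-2\alpha)_++\dfrac{\alpha(M+6\rho)}{L+\rho}\Big]}.$$

The factor $\alpha'$ lets us integrate in $\alpha$, without knowing how the loop depends on time.

**Step 4: integration.** The function $f$ vanishes unless $\alpha<2.2$. For such $\alpha$ and fixed $\rho$, with $\beta=2+\lambda-\alpha$, its numerator is nonincreasing in $\lambda$. Its denominator is increasing in $\lambda$, because $\beta/(L+\rho)$ is. By Lemma 2 we may therefore set $\lambda=\frac35$ in $f$.

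Since $\rho<3$, the numerator is then at most $4.8\,\rho\,(2.1-\alpha)_+$. In the denominator we use

$$1+\rho\ge\tfrac43\rho,\qquad (1+\rho)(3.6+6\rho)\ge5\rho\,(2.6+\rho).$$

The second inequality is $\rho^2-3.4\rho+3.6\ge0$, which always holds. Thus

$$f\le\frac{4.8\,(2.1-\alpha)}{(2.6-\alpha)\big[\frac43(1.6-2\alpha)_++5\alpha\big]}\quad\text{for }\alpha\le2.1,$$

and $f=0$ otherwise.

On $0\le\alpha\le0.8$ we bound $(2.1-\alpha)/(2.6-\alpha)$ by $\frac{21}{26}$. The integral is then at most

$$\frac{108}{65}\log\frac{15}8<1.05 .$$

On $0.8\le\alpha\le2.1$ the integral of the bound equals

$$\frac{24}{25}\Big(\frac{21}{26}\log\frac{21}8-\frac5{26}\log\frac{18}5\Big)<0.52 .$$

Hence $\log(LA)=\log\Phi(+\infty)-\log\Phi(-\infty)<1.57<\log5$. Since $L>\frac{13}5$, we conclude that $A<\frac{25}{13}$. ∎

## 3 Results

We use the geometric Lorenz model of Afraimovich, Bykov and Shilnikov [1] and of Guckenheimer and Williams [7]. A smooth three-dimensional flow satisfies the *Lorenz conditions* if the following hold.

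- **(L1)** It has a saddle $O$ with eigenvalues $\sigma_{ss}<\sigma_s<0<\sigma_u$ and $\sigma_u+\sigma_s>0$.
- **(L2)** It has a transversal rectangle $\Sigma$, with coordinates $(s,y)$, whose line $s=0$ lies in $W^s_{\rm loc}(O)$. Every other point of $\Sigma$ returns to $\Sigma$, at a point $(\bar s,\bar y)$. These points have closure in the interior of $\Sigma$. As $s\to0^\pm$ they tend to the first intersections of the two separatrices with $\Sigma$.
- **(L3)** We have $\inf\partial_s\bar s>\sqrt2$. The suprema of $|\partial_y\bar s|$, $|\partial_y\bar y|$ and $|\partial_s\bar y|/\partial_s\bar s$ are sufficiently small in terms of this infimum.

Under these conditions the orbits through $\Sigma$ tend to a compact transitive set $\Lambda$, the *Lorenz attractor*. We use the following standard facts [1, 2, 7].

The set $\Lambda$ contains $O$ and both separatrices. Saddle periodic orbits are dense in it, and its topological entropy is positive. It is singular hyperbolic: over $\Lambda$ there is a dominated splitting $E^{ss}\oplus E^{cu}$ such that the line $E^{ss}$ is uniformly contracted and area in the plane $E^{cu}$ is uniformly expanded. By [3], $\Lambda$ is the support of an invariant measure that has a positive Lyapunov exponent and describes the time averages of Lebesgue almost every nearby orbit.

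### 3.1 CGL Model

**Theorem 1.** *There are $q_0>0$ and open sets $\mathcal P_s,\mathcal P_a$ of parameters $(\varepsilon,d,q)$, each meeting every plane $q=\mathrm{const}$ with $|q|>q_0$, with the following properties.*

1. *On $\mathcal P_s$ we have $-\frac15<\varepsilon<0$ and $dq<0$. The reduced flow of (1) has a Lorenz attractor whose saddle is the synchronous state.*
2. *On $\mathcal P_a$ we have $0<\varepsilon<\frac17$ and $dq<0$. The reduced flow has a Lorenz attractor whose saddle is the antiphase state, and the synchronous state is exponentially stable.*

*Proof.* Propositions 3 and 4 supply the hypotheses of Shilnikov's criterion. By Proposition 5 in Appendix A, the rescaled system satisfies the Lorenz conditions for all $(\lambda,g,q^{-2})$ near a point $(\lambda_1,g_1,0)$ with $\frac35<\lambda_1<1$. By (4) and (5), these values correspond to an open set $\mathcal P_s$. On it, $\varepsilon=(\lambda-1)/2\in(-\frac15,0)$ and $\varepsilon dq=q^2+O(1)>0$. This proves part 1.

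For part 2, let $(W_1,W_2)$ solve (1), in the original time, with parameters in $\mathcal P_s$. Put $c^2=1/(1-2\varepsilon)$ and $\tilde\varepsilon=-c^2\varepsilon\in(0,\frac17)$. Substitution shows that

$$(\tilde W_1,\tilde W_2)(t)=c\,e^{-2i\tilde\varepsilon dt}\,(W_1,-W_2)(c^2t)$$

solves (1) with parameters $(\tilde\varepsilon,d,q)$. This map conjugates the reduced flows up to a constant change of time, and it takes synchrony to antiphase. Let $\mathcal P_a$ be the set of these $(\tilde\varepsilon,d,q)$. On $\mathcal P_a$ the sum in (3) is negative and the product is positive, so synchrony is stable. ∎

On $\mathcal P_a$, the first-order phase equation $\dot\phi=-2\varepsilon(1-dq)\sin\phi$ predicts that every solution other than antiphase synchronizes. In fact an open set of solutions never does. No higher-order correction can account for their motion.

**Corollary.** *Let $\Lambda$ be one of the attractors of Theorem 1.*

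1. *Along almost every orbit near $\Lambda$, the phase difference $\arg(W_2/W_1)$ crosses $0$ (on $\mathcal P_s$) or $\pi$ (on $\mathcal P_a$) infinitely often in each direction.*
2. *Let $\phi:\Lambda\to S^1$ be continuous and satisfy $\dot\phi=H(\phi)$ along orbits, for some Lipschitz function $H$. Then $\phi$ is constant.*

*Proof.* On $\mathcal P_s$, the angle $\arg(W_1/W_2)$ is small near $\Lambda$ and has the sign of $b$. The two separatrices leave $O$ with opposite signs of $b$. Both signs therefore occur on sets of positive invariant measure, which gives part 1. The case of $\mathcal P_a$ follows from the conjugacy.

For part 2, take a point whose forward orbit is dense in $\Lambda$. The function $H$ vanishes at $\phi(O)$, so every solution of $\dot\phi=H(\phi)$ converges. Hence $\phi$ is constant on the $\omega$-limit set of this point, which is $\Lambda$. ∎

### 3.2 Nonidentical Oscillators and General Hopf Oscillators

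Real oscillators are neither identical nor rotationally symmetric. Without the rotation symmetry there is no reduced flow, but the chaos persists. The argument is the one Turaev and Shilnikov used for periodically perturbed Lorenz attractors [22].

**Theorem 2.** *Fix parameters in $\mathcal P_s\cup\mathcal P_a$. There are a bounded open set $\mathcal U\subset\mathbb C^2$, containing the preimage of $\Lambda$, and constants $\delta,\chi>0$ with the following property. Add to (1) any continuous time-dependent vector field whose $C^1$ norm in $W$ is at most $\delta$ at all times. Then every solution that starts in $\mathcal U$ remains bounded, and its largest Lyapunov exponent is at least $\chi$.*

*Proof.* Over a neighborhood of $\Lambda$, system (1) is an extension of the reduced flow by rotations of a circle. The uniformly contracted bundle $E^{ss}$ lifts to an invariant line bundle. The preimage $E^c$ of $E^{cu}$ is three-dimensional and dominates this lift. Volume in $E^c$ grows at the same rate as area in $E^{cu}$.

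Hence there are $T>0$ and a neighborhood $\mathcal U$ such that the time-$T$ map has three properties:

- it sends $\overline{\mathcal U}$ into $\mathcal U$;
- it sends a closed cone field of three-planes around $E^c$ into its interior;
- it multiplies volume in these planes by more than $2$.

The three properties are $C^1$-open. For small $\delta$ they hold for the perturbed map from time $NT$ to time $(N+1)T$, for every $N$. The derivative of the composition of $N$ such maps then has norm at least $2^{N/3}$. ∎

Now consider a smooth pair in any dimension,

$$\dot X_j=F(X_j,\mu)+\mu K(X_{3-j}-X_j),\qquad X_j\in\mathbb R^n .$$

Assume that $F$ has a nondegenerate supercritical Hopf bifurcation at $\mu=0$, with critical eigenvalue $\mu+i\omega(\mu)$ and all noncritical eigenvalues stable. Write its cubic normal-form coefficient as a positive multiple of $-(1-iq)$. Write the projection of the matrix $K$ onto the critical eigenvector as $\varepsilon(1+id)$.

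The standard normal-form reduction [4, 9] uses rescaled amplitudes, slow time and a rotating frame. It turns the flow on the attracting center manifold into (1) plus a time-periodic term that is $O(\sqrt\mu)$ in $C^1$ on bounded sets. Theorem 2 therefore gives the following.

**Corollary.** *If $(\varepsilon,d,q)\in\mathcal P_s\cup\mathcal P_a$, then for every sufficiently small $\mu>0$ this pair has an attracting set on which every orbit has a positive Lyapunov exponent. In particular, that set contains no stable locked state of any frequency ratio.*

## 4 Discussion

Two identical CGL oscillators with linear diffusive coupling can be robustly chaotic, even when $\varepsilon>0$ and both weak coupling theory and linear stability favor synchrony. For large shear, the attractors occur close to the curves $\varepsilon_s$ and $\varepsilon_a$ used to assess high-order coupling functions. Indeed, the product in (3) equals $-g$, so $\varepsilon-\varepsilon_s=O(q^{-2})$ on $\mathcal P_s$. A coupling function may locate these curves accurately and still miss an attractor beside them.

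The result has limits. The threshold $q_0$ is not explicit, and we make no claim about the value $q=1$ used in [14]. The coupling is strong, since $|\varepsilon d|$ is of order $|q|$. The attractors are small: by (4), amplitudes vary by $O(|q|^{-1})$ and the geometric phase difference by $O(q^{-2})$. We have not determined the full chaotic region of (1).

Earlier verifications of Shilnikov's criterion relied on a nearby explicit loop or on a numerical enclosure of the loop. Here the loop is known only through inequalities such as (11) and (12). They suffice because the area equation preserves positivity and because $x'/x$ is monotone and can serve as a clock. The same approach may work for other systems that reduce to (2).

## Appendix A. The Return Map

The next statement is Shilnikov's criterion [18] in our setting; see also [5, 13, 15]. We include a proof because Proposition 3 gives a change of sign of the splitting, not transversality.

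**Proposition 5.** *Arbitrarily close to $(\lambda_*,1+\lambda_*)$ there are parameters $(\lambda,g)$ at which (2), with (5), satisfies the Lorenz conditions. The conditions persist for the rescaled system of Section 2.1 under small changes of $(\lambda,g,q^{-2})$.*

*Proof.* Let $\sigma_u$ be the unstable eigenvalue, and use $\nu=1/\sigma_u$ as a parameter in place of $g$. The loop of Section 2 occurs at $(\lambda,\nu)=(\lambda_*,1)$.

**Local passage.** We use the Ovsyannikov–Shilnikov normal form of a saddle with real eigenvalues $\sigma_{ss}<\sigma_s<0<\sigma_u$; see [19, §2.9 and §13.8] or [8, §3.1]. There are local coordinates $(\xi,\zeta,y)$ that respect the symmetry and are as smooth as we need in the variables and parameters. After a change of time, the flow takes the form

$$\xi'=\xi,\qquad \zeta'=-\nu\zeta+f_{11}\zeta+f_{12}y,\qquad y'=-\nu_1y+f_{21}\zeta+f_{22}y .$$

Here $\nu_1>\nu$ and all $f_{jl}$ vanish at $O$. Moreover $f_{1l}=0$ on $\{\xi=0\}$, and $f_{j1}=0$ on $\{\zeta=y=0\}$.

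After scaling the coordinates, the passage from $\{\zeta=1\}$ to $\{|\xi|=1\}$ is

$$(\xi,y)\mapsto(\zeta,y)=\big(|\xi|^\nu+O(|\xi|^{\nu+\omega}),\ O(|\xi|^{\nu+\omega})\big)$$

for some $\omega\in(0,\frac12)$. The remainders keep their order when differentiated in $y$ and lose one power when differentiated in $\xi$. These bounds are uniform in the parameters.

**Global passage.** The butterfly returns along the positive $\zeta$-axis, so we may assume that it meets $\{\zeta=1\}$ in $|y|<1$. Composing the local passage with the flow along $\Gamma^+$ gives, for $\xi>0$,

$$\bar\xi=-\mu+a\,\xi^\nu+O(\xi^{\nu+\omega}),\qquad \bar y=y_0+a_1\xi^\nu+O(\xi^{\nu+\omega}),\tag{22}$$

with the same rules for derivatives. The map for $\xi<0$ follows by symmetry. The coefficients $\mu,a,a_1,y_0$ depend continuously on the parameters.

At $(\lambda_*,1)$ we have $a=A$. To see this, note that the plane field spanned by $\partial_\xi$ and $\partial_\zeta$ is invariant along $W^u_{\rm loc}(O)$. Transport the area element spanned by the velocity and $\partial_\zeta$ at $\xi=1$. By the normal form, its $d\xi\wedge d\zeta$ component is constant along $W^u_{\rm loc}(O)$, where it equals $1$. It is also constant along $W^s_{\rm loc}(O)$, where it equals $a$. The ratio of the two limits is $A$ by definition.

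**Choice of parameters.** By Proposition 4 we can fix $\kappa$ and $\theta>0$ with

$$\max(A,\sqrt2)<\kappa<2,\qquad \kappa(1+\theta)<2 .$$

By Proposition 3 there are $\lambda_-<\lambda_*<\lambda_+$, arbitrarily close together, with $\mu(\lambda_-,1)>0>\mu(\lambda_+,1)$. For $\lambda\in[\lambda_-,\lambda_+]$ and $\nu$ near $1$, the ratio $a/\kappa$ stays in a compact subset of $(0,1)$. So $(a/\kappa)^{1/(1-\nu)}\to0$ uniformly as $\nu\uparrow1$.

By the intermediate value theorem, for each $\nu<1$ close to $1$ there is $\lambda\in(\lambda_-,\lambda_+)$ with

$$\mu=(a/\kappa)^{1/(1-\nu)},\qquad\text{that is,}\qquad a\mu^{\nu-1}=\kappa .$$

Condition (L1) holds because $\nu<1$.

**The trapping rectangle.** Put $\xi=\mu s$ and $\Sigma=\{\zeta=1,\ |s|\le1+\theta,\ |y|\le1\}$. By (22),

$$\bar s=\operatorname{sgn}(s)\big[-1+\kappa|s|^\nu(1+O(\mu^\omega))\big],\qquad \bar y=\operatorname{sgn}(s)\,y_0+O(\mu^\nu),$$

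$$\partial_s\bar s=\kappa\nu|s|^{\nu-1}(1+O(\mu^\omega)),\qquad |\partial_y\bar s|+|\partial_y\bar y|+\frac{|\partial_s\bar y|}{\partial_s\bar s}=O(\mu^\omega).$$

Since $\mu\to0$ as $\nu\uparrow1$, conditions (L2) and (L3) hold for $\nu$ close enough to $1$.

All the inequalities are strict, and the normal form applies equally to the smooth family with the extra parameter $q^{-2}$. The conditions therefore persist. ∎

## References

1. V. S. Afraimovich, V. V. Bykov and L. P. Shilnikov, On structurally unstable attracting limit sets of Lorenz attractor type, *Trans. Moscow Math. Soc.* 44 (1983).
2. V. Araújo and M. J. Pacifico, *Three-Dimensional Flows*, Springer, 2010.
3. V. Araújo, M. J. Pacifico, E. R. Pujals and M. Viana, Singular-hyperbolic attractors are chaotic, *Trans. Amer. Math. Soc.* 361 (2009).
4. D. G. Aronson, G. B. Ermentrout and N. Kopell, Amplitude response of coupled oscillators, *Physica D* 41 (1990).
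5. M. J. Capiński, D. Turaev and P. Zgliczyński, Computer assisted proof of the existence of the Lorenz attractor in the Shimizu–Morioka system, *Nonlinearity* 31 (2018).
6. S. von der Gracht, E. Nijholt and B. Rink, A parametrisation method for high-order phase reduction in coupled oscillator networks, arXiv:2306.03320.
7. J. Guckenheimer and R. F. Williams, Structural stability of Lorenz attractors, *Publ. Math. IHÉS* 50 (1979).
8. A. J. Homburg and B. Sandstede, Homoclinic and heteroclinic bifurcations in vector fields, in *Handbook of Dynamical Systems*, vol. 3, Elsevier, 2010.
9. Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence*, Springer, 1984.
10. I. León and D. Pazó, Phase reduction beyond the first order: the case of the mean-field complex Ginzburg–Landau equation, *Phys. Rev. E* 100 (2019).
11. B. A. Malomed and A. A. Nepomnyashchy, Onset of chaos in the generalized Ginzburg–Landau equation, *Phys. Rev. A* 42 (1990). (A Lorenz-type limit for the CGL partial differential equation, analogous to that of Section 2.1.)
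12. R. Nicks, R. Allen and S. Coombes, Insights into oscillator network dynamics using a phase-isostable framework, arXiv:2310.02725.
13. I. I. Ovsyannikov and D. V. Turaev, Analytic proof of the existence of the Lorenz attractor in the extended Lorenz model, *Nonlinearity* 30 (2017).
14. Y. Park and D. Wilson, High-order accuracy computation of coupling functions for strongly coupled oscillators, arXiv:2010.01194.
15. C. Robinson, Homoclinic bifurcation to a transitive attractor of Lorenz type, *Nonlinearity* 2 (1989).
16. A. Röhm, K. Lüdge and I. Schneider, Bistability in two simple symmetrically coupled oscillators with symmetry-broken amplitude- and phase-locking, arXiv:1712.01610.
17. M. Rychlik, Lorenz attractors through Šil'nikov-type bifurcation. Part I, *Ergodic Theory Dynam. Systems* 10 (1990).
18. L. P. Shilnikov, The bifurcation theory and quasi-hyperbolic attractors, *Uspekhi Mat. Nauk* 36 (1981).
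19. L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics*, Parts I and II, World Scientific, 1998 and 2001.
20. G. Tigan and D. Turaev, Analytical search for homoclinic bifurcations in the Shimizu–Morioka model, *Physica D* 240 (2011).
21. W. Tucker, A rigorous ODE solver and Smale's 14th problem, *Found. Comput. Math.* 2 (2002).
22. D. V. Turaev and L. P. Shilnikov, Pseudohyperbolicity and the problem on periodic perturbations of Lorenz-type attractors, *Doklady Math.* 77 (2008).
23. D. Wilson and B. Ermentrout, Phase models beyond weak coupling, *Phys. Rev. Lett.* 123 (2019).
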